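\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Cc{\mathcal C}
\def\Pc{\mathcal P}
\def\Sc{\mathcal S}
\def\Tc{\mathcal T}
\def\Wc{\mathcal W}
\def\Risk{\E\big[\big(\Wc_p^{(\sigma)}(\mu_N,\mu)\big)^p\big]}

\title{Mean convergence rates for Gaussian-smoothed Wasserstein distances:
matching bounds for every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to a power of $\log N$, the mean Gaussian-smoothed
$p$-Wasserstein cost between a probability measure $\mu$ on $\R^d$ and the
empirical measure of $N$ independent samples. The result holds for each
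individual $\mu$ with finite $p$-th moment, for all $p\ge1$ and $d\ge1$. The rate
is the sum of two deterministic quantities: an explicit local term, and a
variational term that detects bottlenecks of the smoothed density. This replaces
the upper bound of Cosso, Martini and Perelli by a two-sided estimate. For
densities comparable to $(1+|x|)^{-d-\alpha}$, we deduce that the convergence
exponent is exactly $\min\{p/2,(\alpha-p)/\alpha,\alpha/(\alpha+d)\}$. For every
non-degenerate law with moments of all orders, we express the rate, up to a
factor $N^{o(1)}$, by a mountain-pass formula.
\end{abstract}

\section{Introduction}

\emph{Background and motivation.} For $p\ge1$, let $\Pc_p(\R^d)$ consist of the
probability measures $\mu$ with $M_p(\mu)=(\int|x|^p\mu(dx))^{1/p}<\infty$, and
let $\Wc_p$ be the Wasserstein distance on this set. Take independent random
variables $X_1,\dots,X_N$ with law $\mu$ and put
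$\mu_N=\frac1N\sum_i\delta_{X_i}$. Optimal bounds on $\Wc_p(\mu_N,\mu)$ over
classes of laws go back to \cite{Dudley,FG}. A finer problem is to find the rate
for a given law. It is studied on the real line in \cite{BL}, and solved for
$\Wc_1$, up to logarithmic factors, in \cite{Boe}.

\vspace{2mm}

\noindent\emph{Gaussian smoothing.} We consider this finer problem for
\[
\Wc_p^{(\sigma)}(\mu_N,\mu)\ =\ \Wc_p(\mu_N*\mathcal N_\sigma,\mu*\mathcal N_\sigma),
\qquad \mathcal N_\sigma=N(0,\sigma^2I_d).
\]
Smoothing removes the fluctuations at small scales. For $p>1$ it also fills the
gaps in the support of $\mu$, so that a long displacement can be replaced by many
short ones. Moments do not reveal how much this second effect saves.

\vspace{2mm}

\noindent\emph{Existing literature on rates.} Cosso, Martini and Perelli
\cite[Theorem 2.5]{CMP} prove that, if $M_q(\mu)<\infty$ with $q>p$, then
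\begin{equation}\label{CMP}
\Risk\ =\ O\big(N^{-\min\{\gamma,1/2\}}\big)
\qquad\text{for every }\gamma<\frac{q-p}{q+d}.
\end{equation}
They also construct a law with all moments for which the exponent $1/2$ cannot be
increased. The bound $N^{-1/2}$ for $q>2p+d$ appears in \cite{ZCR}. Yang and Zhang
\cite{YZ} reach the endpoint $(q-p)/(q+d)$ for $q<2p+d$, in probability, and in
mean if also $q\ge2p$. Faster rates are known under sub-Gaussian assumptions
\cite{GGNP,NGK}. Closest to our work is that of Block, Jia, Polyanskiy and Rakhlin
\cite{BJPR}. For $p=2$ and $d=1$ they find the worst exponent over sub-Gaussian
laws, by analysing the mass that must cross a valley of the smoothed density.

\vspace{2mm}

\noindent\emph{Main contribution.} Fix $\mu\in\Pc_p(\R^d)$, $\sigma>0$ and $N\ge3$.
The rate is a function of one histogram of $\mu$. For $z\in\Z^d$ and
$A\subset\Z^d$, set
\[
L=\log\Big(N+\frac{M_p(\mu)}\sigma\Big),\quad Q_z=z+[-\tfrac12,\tfrac12)^d,\quad
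m_z=\mu\Big(\frac{\sigma}{\sqrt L}\,Q_z\Big),\quad m(A)=\sum_{z\in A}m_z .
\]
The smoothed density is represented by
\[
g_y=\sum_z m_z\,k(y-z),\qquad k(x)=e^{-|x|^2/(2L)}+e^{-pL-|x|}.
\]
The first summand of $k$ is the Gaussian kernel in the units of the grid. The
second has negligible mass and makes $\log k$ Lipschitz. Put
\[
a(v)=\min\big\{v,\sqrt{v/N}\big\},\qquad b(v)=\max\big\{1/N,\sqrt{v/N}\big\},
\qquad a_z=a(m_z),\quad b_z=b(m_z).
\]
Let $B(z,r)$ be the closed Euclidean ball in $\Z^d$, and let $r_z$ be the least
$r\ge0$ with $m(B(z,r))\ge1/N$. The \emph{local term} is
\begin{equation}\label{Lambda}
\Lambda_N=\sum_z a_z(1+r_z)^p\,\theta_z,\qquad
\theta_z=\sum_y k(y-z)\min\Big\{1,\frac{b_z\,k(y-z)}{g_y}\Big\}^{p-1}.
\end{equation}
Next, let $\Sc$ be the set of $1$-Lipschitz functions $s\colon\Z^d\to[0,\infty)$.
For $s\in\Sc$ define
\[
I(s)=\sum_y g_y\,s_y^p,\qquad
D_s(z,z')=\inf_\omega\sum_{y\in\omega}s_y^{p-1}\quad(z\ne z'),\qquad D_s(z,z)=0.
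\]
Here $\omega$ runs over nearest-neighbour paths from $z$ to $z'$, endpoints
included, and $0^0=1$. The \emph{bottleneck term} is
\begin{equation}\label{Phi}
\Phi_N=\sup\Big\{t\sum_{i=1}^n a\big(m(A_i)\big)-I(s)\Big\}.
\end{equation}
The supremum is over all \emph{configurations}. These consist of $s\in\Sc$, $t>0$,
$n\ge0$ and sets $A_0,\dots,A_n\subset\Z^d$ at mutual $D_s$-distance at least $t$,
with $m(A_0)=\max_i m(A_i)$. Our main result, Theorem \ref{T:Main}, is that
\[
\sigma^{-p}\,\Risk+N^{-p/2}\qquad\text{and}\qquad\Lambda_N+\Phi_N
\]
agree within a factor $CL^C$, where $C$ depends only on $p$ and $d$.

\vspace{2mm}

\noindent\emph{Methodology.} The usual linearization of $\Wc_p$ by a negative
Sobolev norm \cite{Peyre,NGK} is not sharp where the density is small. We use a
modified duality, Lemma \ref{L:Dual}, which loses only constants in both
directions. Averaging its random optimizer gives a deterministic metric $D_s$, in
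which we run a chaining argument in the manner of \cite{Dudley}. The chaining
borrows two devices from computer science: density nets \cite{CDG} and
decompositions by ball growing \cite{LS}.

\vspace{2mm}

\noindent\emph{Optimality and explicit rates.} The lower bound holds for each law
and each $N$, so only a logarithmic factor is left undetermined. We do not
optimize its power. Section 3 compares the theorem with \eqref{CMP} and evaluates
the rate for two families: densities with power tails, and all laws with moments
of every order. For instance, take $p=2$ and a Student law with $\alpha>2$ degrees
of freedom. The exponent is $\min\{1-2/\alpha,\alpha/(\alpha+d)\}$, which tends to
$1$ as $\alpha\to\infty$, while \eqref{CMP} never gives more than $1/2$.

\vspace{2mm}

\noindent\emph{Organization.} The two-sided estimate is proved in Section 2, and
its applications in Section 3.

\section{Gaussian-smoothed Wasserstein distance}

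In this section the positive constants $C,c$ depend only on $p$ and $d$. We write
$x\lesssim y$ for $x\le CL^Cy$, and $x\approx y$ if $x\lesssim y\lesssim x$. The
letter $\lambda$ denotes an arbitrary number in $(0,1]$, on which no constant
depends. The integral of $f$ against a measure $\nu$ is written $\nu(f)$.

Dilating $\mu$ and $\sigma$ together changes none of the quantities being
compared. We therefore assume $\sigma=\sqrt L$, so that $m_z=\mu(Q_z)$.

\begin{Lemma}\label{L:Kernel}
Let $\ell=(2p+4)L$. The function $\log k$ is $(2p+4)$-Lipschitz, and
$k(x)\le2N^{-p}e^{-|x|}$ for $|x|\ge\ell$. As a function of the radius, $k$
decreases and satisfies $k(r+\tau)\le2k(r)e^{-\tau/\sqrt L}$ for $r,\tau\ge0$.
\end{Lemma}
\begin{proof}
For $|x|\ge\ell$ we have $e^{-|x|^2/(2L)}\le e^{-(p+2)|x|}\le e^{-pL-2|x|}$. This
gives the tail bound, and also $|\nabla k|\le2k$ in that region. For
$0<|x|\le\ell$, differentiation gives $|\nabla k|\le(2p+4)k$. The last claim
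follows from $L\ge1$ and $\tau^2/(2L)\ge\tau/\sqrt L-1/2$.
\end{proof}

\noindent Put $\nu=\mu*k$ and $\nu_N=\mu_N*k$. Both have mass $\kappa=\int k$, and
$1\le\kappa\lesssim1$. Let $\Tc$ be the optimal cost of transporting $\nu$ to
$\nu_N$ for the cost $|x-y|^p$. The law $k/\kappa$ is a mixture of
$\mathcal N_\sigma$ with a fixed exponential-tailed law of weight at most
$CN^{-p}$. Hence $\Wc_p^p(k/\kappa,\mathcal N_\sigma)\lesssim N^{-p}$, and the
triangle inequality gives
\begin{equation}\label{Reduction}
\sigma^{-p}\,\Risk+N^{-p/2}\ \approx\ \E\Tc+N^{-p/2}.
\end{equation}
By Lemma \ref{L:Kernel}, the density of $\nu$ at bounded distance from $y$ lies
between $cg_y$ and $Cg_y$. Moreover,
\begin{equation}\label{Basic}
m_z\le g_z\le k(0)\le2,\qquad\sum_zg_z\lesssim1,\qquad
(2N)^{1-p}\le\min\{1,b_z/g_z\}^{p-1}\le\theta_z\lesssim1.
\end{equation}
Splitting the sum at $|y-z|=\ell$ and using $N^{-p}\le C\theta_z$, we get
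\begin{equation}\label{Poly}
\sum_y(1+|y-z|)^{p(d+1)}\,k(y-z)\min\Big\{1,\frac{b_zk(y-z)}{g_y}\Big\}^{p-1}
\ \lesssim\ \theta_z .
\end{equation}
Since $b_z\ge a_z\ge m_z/\sqrt N$, \eqref{Basic} and H\"older's inequality give
\begin{equation}\label{Floor}
\Lambda_N\ \ge\ N^{-p/2}\sum_zm_z^pg_z^{1-p}\ \ge\
N^{-p/2}\Big(\sum_zg_z\Big)^{1-p}\ \gtrsim\ N^{-p/2}.
\end{equation}

We use Young's inequality in two forms. For $x,u\ge0$ and $v>0$,
\begin{equation}\label{Young}
xu^{p-1}\le vu^p+v^{1-p}x^p,\qquad x(u+x)^{p-1}\le\lambda u^p+C\lambda^{1-p}x^p.
\end{equation}
A path that is monotone in each coordinate shows that, for $s\in\Sc$,
\begin{equation}\label{Jump}
D_s(z,z')\ \le\ C|z-z'|\big(s_z+|z-z'|\big)^{p-1}.
\end{equation}
Let $R=N(M_p(\mu)+\sqrt d)$. Then $\log R\le CL$, and Markov's inequality gives
\begin{equation}\label{Radius}
m\big(\Z^d\setminus B(0,R)\big)<1/N,\qquad\text{hence}\qquad|z|-R\le r_z\le|z|+R.
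\end{equation}

Call $z$ \emph{heavy} if $m_z\ge1/N$ and \emph{light} otherwise. A light point has
$r_z\ge1$, $a_z=m_z$ and $b_z=1/N$. For bounded $F\colon\Z^d\to\R$, write
\[
\Delta(F)=\sum_z\big(\mu_N(Q_z)-m_z\big)F_z,\qquad w_z=\mu_N(Q_z)+m_z.
\]
We need two moment bounds:
\begin{align}
\|(\mu_N-\mu)(\phi)\|_{L^p}&\le C\sqrt{m(A)/N}
&&\text{if }m(A)\ge1/N,\ \ |\phi|\le\textstyle\sum_{z\in A}\mathbf 1_{Q_z};
\label{Heavy}\\
\E\Big(\sum_{z\in A}v_zw_z\Big)^p&\le CN^{1-p}\sum_{z\in A}v_zm_z
&&\text{if }m(A)\le1/N,\ \ 0\le v_z\le1.\label{Light}
\end{align}
The first follows from the variance if $p\le2$, and from Rosenthal's inequality if
$p>2$. For the second, bound $p-1$ powers of the sum by $((1+n_A)/N)^{p-1}$, where
$n_A$ counts the samples in $\bigcup_{z\in A}Q_z$. The moments of $n_A$ are
bounded, even conditionally on one sample.

Call a pair $(f,u)$ of functions on $\R^d$ \emph{admissible} if $u\ge0$ is
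$1$-Lipschitz, $f$ is bounded and Lipschitz, and $|\nabla f|\le u^{p-1}$ almost
everywhere.

\begin{Lemma}[Two-sided duality]\label{L:Dual}
Every admissible pair satisfies
\begin{equation}\label{Dual1}
(\nu_N-\nu)(f)\ \le\ \lambda\,\nu(u^p)+C\lambda^{1-p}\,\Tc.
\end{equation}
Conversely, for a constant $C_0$ depending only on $p$,
\begin{equation}\label{Dual2}
\Tc\ \le\ \sup\big\{C_0(\nu_N-\nu)(f)-\nu(u^p)\colon(f,u)\text{ admissible}\big\}.
\end{equation}
\end{Lemma}
\begin{proof}
We have $|f(y)-f(x)|\le|x-y|(u(x)+|x-y|)^{p-1}$. Applying \eqref{Young} and
integrating against an optimal coupling proves \eqref{Dual1}.

For bounded continuous $\phi$ and $j=1,2$, let
$\phi_j(x)=\max_\xi\{\phi(\xi)-j|x-\xi|^p\}$. These functions are bounded and
Lipschitz. Kantorovich duality \cite[Theorem 5.10]{Villani} states that
$\Tc=\sup_\phi\{\nu_N(\phi)-\nu(\phi_1)\}$.

Fix $\phi$ and put $G=\phi_1-\phi_2$. Let $\xi_x$ be a maximizer for $\phi_2(x)$
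and $l_x=|x-\xi_x|$. Then $G(x)\ge l_x^p$. If $r=|x-y|$, optimality of $\xi_y$
gives $\phi(\xi_y)-2l_y^p\ge\phi(\xi_x)-2(l_x+r)^p$. Therefore
\[
G(x)\ \ge\ \phi(\xi_y)-(l_y+r)^p-\phi(\xi_x)\ \ge\ 2l_y^p-(l_y+r)^p-2(l_x+r)^p.
\]
Since $(l_y+r)^p\le\frac32l_y^p+Cr^p$, we obtain $l_y\le Cu(y)$, where
\[
u(y)=\inf_x\big\{G(x)^{1/p}+|x-y|\big\}.
\]
This function is $1$-Lipschitz and $u^p\le G$. At a point of differentiability,
the inequality $\phi_2(y')\ge\phi_2(y)+2l_y^p-2(l_y+|y-y'|)^p$ gives
$|\nabla\phi_2(y)|\le2p\,l_y^{p-1}\le C_0u(y)^{p-1}$. Thus $(\phi_2/C_0,u)$ is
admissible. Finally, $\phi\le\phi_2$ implies
$\nu_N(\phi)-\nu(\phi_1)\le(\nu_N-\nu)(\phi_2)-\nu(u^p)$.
\end{proof}

\noindent The \emph{trace} $(F,s)$ of an admissible pair is defined as follows:
$F_z$ is the mean of $f$ on $Q'_z=z+[-\frac14,\frac14]^d$, and
$s_z=\|u\|_{L^p(Q_z)}$. Minkowski's inequality gives $s\in\Sc$. For neighbours
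$z,z'$, translating $Q_z'$ to $Q'_{z'}$ gives
$|F_z-F_{z'}|\le2^d\int_{Q_z\cup Q_{z'}}u^{p-1}$. Consequently,
\begin{equation}\label{Trace}
I(s)\le C\nu(u^p),\qquad|F_z-F_{z'}|\le CD_s(z,z')\quad\text{for all }z,z'.
\end{equation}
Below, a \emph{random} element of $\Sc$, or a random admissible pair, takes
finitely many values and may depend on the sample in any measurable way.

\begin{Lemma}[Light points]\label{L:Rare}
For every random $s\in\Sc$,
\[
\E\sum_{z\ \mathrm{light}}w_z\,\theta_z\,r_z(s_z+r_z)^{p-1}
\ \lesssim\ \lambda\,\E I(s)+\lambda^{1-p}\Lambda_N.
\]
\end{Lemma}
\begin{proof}
For each $j\ge0$ with $2^j\le R$, cut $\{z\colon2^j\le r_z<2^{j+1}\}$ by a grid of
cubes of diameter $2^{j-1}$. In each non-empty piece $A$ choose a point $z_A$. Then
$m(A)<1/N$, whereas $B_A=B(z_A,2^{j+1})$ has mass at least $1/N$. For fixed $j$ the
balls $B_A$ have bounded overlap, and there are at most $CL$ values of $j$. With
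$s_A=\min_{B_A}s$, it follows that $\sum_As_A^p/N\le CL\,I(s)$.

Put $Y_A=\sum_{z\in A}w_z\theta_z$. The piece $A$ contributes at most
$CY_A(2^js_A^{p-1}+2^{jp})$, and \eqref{Young} gives
\[
2^jY_As_A^{p-1}\ \le\ \frac\lambda Ns_A^p+\lambda^{1-p}N^{p-1}2^{jp}Y_A^p.
\]
By \eqref{Light} and \eqref{Basic}, $N^{p-1}\E Y_A^p\lesssim\E Y_A$. As
$\sum_A2^{jp}\E Y_A\le2\Lambda_N$, these pieces satisfy the claimed bound.

The remaining points have $r_z>R$. Let $s_*=\min_{B(0,R)}s$. By \eqref{Radius},
$s_*^p\le2I(s)$ and $s_z\le s_*+3r_z$. Hence
$r_z(s_z+r_z)^{p-1}\le\lambda s_*^p+C\lambda^{1-p}r_z^p$. Multiply by $w_z\theta_z$
and sum, using $\sum_zw_z\theta_z\lesssim1$.
\end{proof}

\begin{Lemma}[Passage to the lattice]\label{L:Local}
For every random admissible pair $(f,u)$ with trace $(F,s)$,
\[
\E\big|(\nu_N-\nu)(f)-\kappa\Delta(F)\big|
\ \lesssim\ \lambda\,\E\nu(u^p)+\lambda^{1-p}\Lambda_N.
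\]
\end{Lemma}
\begin{proof}
Let $x\in Q_z$ and $x'\in Q_z'$. Integration along a segment and along rays gives
\begin{align*}
k*f(x)-k*f(x')&=\int\nabla f(\xi)\cdot(x-x')\int_0^1k\big(\xi-x'-\tau(x-x')\big)
\,d\tau\,d\xi,\\
k*f(x')-\kappa f(x')&=\int\nabla f(\xi)\cdot v(\xi-x')\,d\xi,\qquad
v(\xi)=\frac{\xi}{|\xi|^d}\int_{|\xi|}^\infty k(r)r^{d-1}dr.
\end{align*}
By Lemma \ref{L:Kernel}, $|v(\xi)|\lesssim(1+|\xi|^{1-d})k(\xi)$. Add the two
identities and average over $x'$. The singularity is integrable, so we obtain
deterministic vector fields $v_x$ with
\[
k*f(x)-\kappa F_z=\int\nabla f\cdot v_x\,d\xi,\qquad|v_x(\xi)|\lesssim k(\xi-z).
\]
Set $V_z=\int_{Q_z}v_x\,(\mu_N-\mu)(dx)$. It suffices to bound
$\sum_{y,z}\E\int_{Q_y}u^{p-1}|V_z|$. On $Q_y$, by \eqref{Heavy} and \eqref{Light},
\[
|V_z|\lesssim w_zk(y-z),\qquad\E|V_z|^p\lesssim a_zb_z^{p-1}k(y-z)^p.
\]

First take the pairs $(y,z)$ with $b_zk(y-z)\le g_y$. Apply the first inequality of
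\eqref{Young} with weight $\lambda g_y(1+|y-z|)^{-d-1}$. By \eqref{Poly}, these
pairs contribute $\lesssim\lambda\E I(s)+\lambda^{1-p}\sum_za_z\theta_z$.

In every other pair $z$ is light, because heavy points have $b_z\le m_z$. Also, the
minimum in \eqref{Poly} equals $1$. Since
$\int_{Q_y}u^{p-1}\le s_y^{p-1}\le(1+|y-z|)^{p-1}(s_z+1)^{p-1}$, these pairs
contribute $\lesssim\E\sum_{z\ \mathrm{light}}w_z\theta_z(s_z+1)^{p-1}$. Lemma
\ref{L:Rare} and \eqref{Trace} finish the proof.
\end{proof}

\noindent We next merge the light points into groups of mass at least $1/N$.

\begin{Lemma}\label{L:Net}
There is a deterministic map $T$ from $\Z^d$ onto a set $\Cc\subset B(0,4R)$, all
of whose fibres have mass at least $1/N$, such that for every random $s\in\Sc$
\[
\E\sum_zw_zD_s(z,Tz)\ \lesssim\ \lambda\,\E I(s)+\lambda^{1-p}\Lambda_N.
\]
\end{Lemma}
\begin{proof}
Let $n_0=\#B(0,\ell)\lesssim1$. Call a light point $z$ \emph{covered} if
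$g_z>8n_0/N$. The light points of $B(z,\ell)$ and all points outside that ball
contribute at most $4n_0/N$ to $g_z$. So a covered $z$ has a heavy point
$z^*\in B(z,\ell)$ with $m_{z^*}k(z-z^*)\ge g_z/(2n_0)$.

Put all heavy points in $\Cc$. Then examine the light points in non-decreasing
order of $r_z$, which is possible by \eqref{Radius}. Add $z$ to $\Cc$ if its
distance from every point already chosen exceeds $2r_z+\ell$. Set $Tz=z^*$ for
covered $z$, and let $Tz$ be a nearest point of $\Cc$ otherwise. In all cases
$|z-Tz|\le2r_z+\ell$.

Heavy points are fixed by $T$. A light $x\in\Cc$ is farther than $2r_x+\ell$ from
the rest of $\Cc$. Thus $B(x,r_x)$ contains no covered point and is mapped to $x$.
This proves the claim about fibres. The first point $x_1$ of $\Cc$ has
$r_{x_1}\le r_0\le R$, so $|x_1|\le2R$. Heavy points lie in $B(0,R)$, and a later
light point $x$ of $\Cc$ satisfies $|x|+2R>2r_x\ge2|x|-2R$. Hence
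$\Cc\subset B(0,4R)$.

If $z$ is light and not covered, then $\theta_z\gtrsim1$ by \eqref{Basic}. So
\eqref{Jump} gives $D_s(z,Tz)\lesssim\theta_zr_z(s_z+r_z)^{p-1}$, and Lemma
\ref{L:Rare} applies. If $z$ is covered, join it to $z^*$ by a coordinatewise
monotone path. Each vertex $y$ of this path satisfies
$g_y\ge m_{z^*}k(z-z^*)\gtrsim g_z$. By \eqref{Young}, \eqref{Light} and
\eqref{Basic},
\[
\E\big[w_zs_y^{p-1}\big]\ \lesssim\ \lambda g_y\E s_y^p+\lambda^{1-p}m_z(Ng_z)^{1-p}
\ \le\ \lambda g_y\E s_y^p+\lambda^{1-p}a_z\theta_z.
\]
Each path has at most $n_0$ vertices and each vertex lies on at most $n_0$ paths.
Summing completes the proof.
\end{proof}

\begin{Lemma}[Chaining]\label{L:Chain}
Let $m'$ be the image of $m$ under $T$. Let $D$ be a deterministic metric on $\Cc$
whose non-zero values have ratios at most $e^{CL}$. Put
\[
\Gamma=\sup\ t\sum_{i\ge1}\sqrt{m'(A_i)},
\]
over $t>0$ and families $A_0,A_1,\dots\subset\Cc$ at mutual distance at least $t$
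in which $A_0$ has the largest mass. If a random function $F$ satisfies
$\|F_x-F_{x'}\|_{L^{p'}}\le D(x,x')$ on $\Cc$, where $1/p+1/p'=1$, then
$\E|\Delta(F\circ T)|\lesssim\Gamma/\sqrt N$.
\end{Lemma}
\begin{proof}
Assume $\#\Cc\ge2$. Put $n=\log_2N$, and write $B_D$ for closed balls in $(\Cc,D)$.

Given $V\subset\Cc$ and $t>0$, we partition $V$ into clusters. Start with $U=V$,
choose a seed $x\in U$, and take the least integer $i\ge0$ such that
\[
m'\big(U\cap B_D(x,(i+1)t)\big)\ \le\ 2m'\big(U\cap B_D(x,it)\big).
\]
All atoms have mass at least $1/N$, so $i\le n$. Declare $U\cap B_D(x,it)$ a
cluster, delete $B_D(x,(i+1)t)$ from $U$, and repeat until $U$ is empty. The
clusters of this round are more than $t$ apart and carry at least half of the mass
of $V$. Start a new round on the points not yet in a cluster. After at most $n+1$
rounds $V$ is exhausted.

Let $B_D(x_*,t_*)$ be a ball of least radius among those of mass at least $1/4$. If
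$t<t_*/n$, the first round for $V=\Cc$ produces clusters of mass less than $1/4$
each, and of total mass at least $1/2$. Thus $\Gamma\ge t/2$, which proves
$t_*\le2n\Gamma$.

Let $t_0$ be the least non-zero distance, $t_j=(8n)^jt_0$ and $\Cc_0=\Cc$. For
$j\ge1$ define $\pi_j$ on $\Cc_{j-1}$ as follows. Points of $B_D(x_*,t_j)$ are sent
to $x_*$. The other points are partitioned with $t=t_j$, and each cluster is sent
to its seed. Let $\Cc_j$ be the range of $\pi_j$, and let
$\Pi_j=\pi_j\circ\dots\circ\pi_1$, with $\Pi_0$ the identity. Then
$\Cc_J=\{x_*\}$ for some $J\le CL$, and
\[
D(x,\pi_jx)\le nt_j,\qquad D(x,\Pi_{j-1}x)\le t_j/4.
\]
Hence the fibres $A_{j,x}=\Pi_j^{-1}(x)$, $x\in\Cc_j\setminus\{x_*\}$, are at
distance at least $3t_j/4$ from $x_*$. They fall into at most $n+1$ families, each
$t_j/2$-separated. Both facts also hold for $j=0$.

Consider one such family. If $t_j<4t_*$, then
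$\frac12t_j\sum_x\sqrt{m'(A_{j,x})}\le\Gamma+2t_*$. Otherwise we can add
$B_D(x_*,t_*)$ to the family and keep the separation. This ball has mass at least
$1/4$, so the same expression is at most $2\Gamma$. Finally, since $\pi_jx_*=x_*$,
\[
\Delta(F\circ T)=\sum_{j<J}\ \sum_{x\in\Cc_j\setminus\{x_*\}}
\Delta(\mathbf 1_{A_{j,x}}\circ T)\,\big(F_x-F_{\pi_{j+1}x}\big).
\]
By H\"older's inequality and \eqref{Heavy}, each term has mean absolute value at
most $Cn^2t_j\sqrt{m'(A_{j,x})/N}$. Sum over the families and over $j$.
\end{proof}

\begin{Theorem}\label{T:Main}
Let $p\ge1$ and $d\ge1$. There is $C=C(p,d)$ such that, for all
$\mu\in\Pc_p(\R^d)$, $\sigma>0$ and $N\ge3$,
\begin{equation}\label{Main}
\frac{\Lambda_N+\Phi_N}{CL^C}\ \le\ \frac{\Risk}{\sigma^p}+\frac1{N^{p/2}}
\ \le\ CL^C\big(\Lambda_N+\Phi_N\big).
\end{equation}
Here $L=\log(N+M_p(\mu)/\sigma)$, and $\Lambda_N,\Phi_N$ are given by
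\eqref{Lambda} and \eqref{Phi}.
\end{Theorem}

\begin{Remark}[On the term $N^{-p/2}$]\label{R:Mean}
For fixed $\sigma$ and a fixed $\mu$ that is not a Dirac mass, this term can be
dropped, at the price of a constant depending on $\mu$ and $\sigma$. Indeed,
$\Wc_p^{(\sigma)}(\mu_N,\mu)$ dominates the distance between the two means. By
Lemma \ref{L:Anti} below, applied to a non-constant coordinate, its expectation is
at least $c_\mu N^{-1/2}$.
\end{Remark}

\begin{proof}[Proof (upper bound in Theorem \ref{T:Main})]
The expression inside the supremum in \eqref{Dual2} is continuous in the sample.
By Lindel\"of's theorem, the supremum is unchanged on a suitable countable family
of pairs. By monotone convergence, it is then enough to consider a random
admissible pair $(f,u)$. Let $(F,s)$ be its trace, and put
\[
\mathcal U=\E\nu(u^p),\qquad
\mathcal B=\lambda\,\mathcal U+\lambda^{1-p}(\Lambda_N+\Phi_N).
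\]
Lemmas \ref{L:Local} and \ref{L:Net}, together with \eqref{Trace}, give
\begin{equation}\label{Upper1}
\E(\nu_N-\nu)(f)\ \lesssim\ \mathcal B+\E|\Delta(F\circ T)|.
\end{equation}

Define the deterministic function $\bar s_z=(\E s_z^p)^{1/p}+\varepsilon$, where
$\varepsilon=\mathcal U^{1/p}+1/N$. Then $\bar s\in\Sc$ and
$I(\bar s)\lesssim\mathcal U+N^{-p}$. Minkowski's inequality along each fixed path
gives
\[
\|F_z-F_{z'}\|_{L^{p'}}\ \le\ CD_{\bar s}(z,z').
\]
By \eqref{Radius} and \eqref{Trace}, $\min_{B(0,R)}\bar s\le C\varepsilon$. So the
non-zero values of $D_{\bar s}$ on $\Cc$ lie between $\varepsilon^{p-1}$ and
$CR(\varepsilon+R)^{p-1}$. Lemma \ref{L:Chain} therefore applies to $F/C$ with
$D=D_{\bar s}$.

To bound $\Gamma$, take a $t$-separated family $(A_i)$ in $\Cc$ with $A_0$ of
largest mass. The sets
\[
A_i'=\{z\colon Tz\in A_i,\ D_{\bar s}(z,Tz)\le t/3\}
\]
are $\lambda^{p-1}t/3$-separated for $D_{\lambda\bar s}=\lambda^{p-1}D_{\bar s}$.
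If $A'_{i_0}$ has the largest mass among them, \eqref{Phi} gives
\[
\frac t3\sum_{i\ne i_0}a(m(A_i'))\ \le\ \lambda^{1-p}\Phi_N+\lambda I(\bar s).
\]
Markov's inequality gives
$\sum_i(m'(A_i)-m(A_i'))\le\frac3t\sum_zm_zD_{\bar s}(z,Tz)$. The function $a$ is
increasing and $1$-Lipschitz, and $a(m'(A_i))=\sqrt{m'(A_i)/N}$. Omitting the index
$i_0$ instead of $0$ can only increase the sum of these numbers. Hence
\[
\frac{\Gamma}{3\sqrt N}\ \le\ \lambda^{1-p}\Phi_N+\lambda I(\bar s)
+\sum_zm_zD_{\bar s}(z,Tz)\ \lesssim\ \mathcal B,
\]
by Lemma \ref{L:Net} for $\bar s$ and by \eqref{Floor}.

Thus \eqref{Upper1} becomes $C_0\E(\nu_N-\nu)(f)\le CL^C\mathcal B$. Choose
$\lambda=(CL^C)^{-1}$. Then \eqref{Dual2} yields $\E\Tc\lesssim\Lambda_N+\Phi_N$,
and we conclude by \eqref{Reduction} and \eqref{Floor}.
\end{proof}

\noindent The lower bound needs one more lemma. For $x\ge0$ and $g>0$, put
\[
\psi(x,g)=x\min\{1,x/g\}^{p-1}.
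\]

\begin{Lemma}[Anti-concentration]\label{L:Anti}
Let $\bar Y$ be the mean of $N$ independent copies of a centred integrable variable
$Y$. Suppose $\P(|Y|\ge t)\ge v$, where $t>0$. Then
\[
\E\psi(|\bar Y|,g)\ \ge\ c\min\{1,Nv\}\,\psi\big(t\,b(v),g\big),\qquad
\E|\bar Y|\ \ge\ c\,t\,a(v).
\]
\end{Lemma}
\begin{proof}
Assume $v>0$. The function $\Psi(x)=\int_0^x\min\{1,y/g\}^{p-1}dy$ is convex and
increasing, and $\psi/p\le\Psi\le\psi$. Let $S=\sum_{i\le N}\epsilon_i\eta_i$, with
independent uniform signs $\epsilon_i$ and Bernoulli$(v)$ variables $\eta_i$. We may
couple $\eta_i$ with the copy $Y_i$ so that $t\eta_i\le|Y_i|$. Symmetrization and
the contraction principle \cite[Lemma 6.3 and Theorem 4.4]{LT} give
\[
\E\Psi(|\bar Y|)\ \ge\ \E\Psi\Big(\frac1{2N}\Big|\sum_i\epsilon_iY_i\Big|\Big)
\ \ge\ \E\Psi\Big(\frac{t|S|}{2N}\Big).
\]
We have $\E S^2=Nv$ and $\E S^4\le Nv+3(Nv)^2$. By the Paley--Zygmund inequality,
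$\P(S^2>Nv/2)\ge\min\{1,Nv\}/16$. On this event $|S|\ge Nb(v)/2$, because $S$ is an
integer. As $\psi(x/4,g)\ge4^{-p}\psi(x,g)$, the first claim follows. For the
second, let $g\to0$ and use $a(v)=\min\{1,Nv\}b(v)$.
\end{proof}

\begin{proof}[Proof (lower bound in Theorem \ref{T:Main})]
By \eqref{Reduction}, we must show $\Lambda_N+\Phi_N\lesssim\E\Tc+N^{-p/2}$.

\vspace{2mm}

\noindent\textsc{Step I.} \emph{Points with large $r_z$.} Let
$\phi(x)=(\min_i|x-X_i|-\ell)^+$. Lemma \ref{L:Kernel} gives
$\nu_N(\phi^p)\le CN^{-p}$. Since $\phi$ is $1$-Lipschitz,
$\nu(\phi^p)\le C(\Tc+N^{-p})$.

Suppose $r_z\ge2(\ell+\sqrt d)$. The cubes $Q_y$ with $|y-z|<r_z$ have total mass
less than $1/N$. With probability at least $(1-1/N)^N\ge1/4$ they contain no
sample, and then $\phi\ge r_z/2$ on $Q_z$. As $\nu(Q_z)\ge cm_z$ and
$\theta_z\lesssim1$, such points contribute $\lesssim\E\Tc+N^{-p}$ to $\Lambda_N$.
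The other points contribute $\lesssim\sum_za_z\theta_z$.

\vspace{2mm}

\noindent\textsc{Step II.} \emph{Local fluctuations.} Write
$\sum_za_z\theta_z=\sum_{y,z}e_{yz}$, where
\begin{equation}\label{eyz}
e_{yz}=\min\{1,Nm_z\}\,\psi\big(b_zk(y-z),g_y\big).
\end{equation}
Let $\chi_y=\operatorname{dist}(\cdot,Q_y^c)$ and $U_y=(\nu_N-\nu)(\chi_y)$. For any
numbers $\tau_y\in[0,1]$, the pair
\[
f=\sum_y\operatorname{sgn}(U_y)\,\tau_y^{p-1}\chi_y,\qquad
u=\sup_y\tau_y\big(1-\operatorname{dist}(\cdot,Q_y)\big)^+
\]
is admissible, and $\nu(u^p)\le C_1\sum_yg_y\tau_y^p$. Apply \eqref{Dual1} to each
realization, with $\lambda=1$ and $\tau_y=\min\{1,|U_y|/(2C_1g_y)\}$. This gives
\[
\sum_y\psi(|U_y|,g_y)\ \le\ C\,\Tc.
\]

Now $U_y=(\mu_N-\mu)(k*\chi_y)$. The function $k*\chi_y$ is at least $c\,k(y-z)$ on
$Q_z$, and its $\mu$-mean is at most $Cg_y$. Call $(y,z)$ \emph{good} if
$k(y-z)\ge C_2g_y$, for a large constant $C_2$. For a good pair, Lemma
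\ref{L:Anti} with $v=m_z$ gives $e_{yz}\le C\E\psi(|U_y|,g_y)$. So the good pairs
with $|y-z|\le\ell$ contribute $\lesssim\E\Tc$. All pairs with $|y-z|>\ell$
together contribute at most $CN^{-p}$.

The pairs that are not good contribute $\lesssim\sum_za_zb_z^{p-1}$. We have
$a_zb_z^{p-1}\le e_{zz}$, so the terms with $(z,z)$ good are already controlled. If
$(z,z)$ is not good, then $g_z>1/C_2$. By \eqref{Basic} there are $\lesssim1$ such
points, and each has $a_zb_z^{p-1}\le N^{-p/2}$. With \textsc{Step} I, we obtain
\begin{equation}\label{LambdaLower}
\Lambda_N\ \lesssim\ \E\Tc+N^{-p/2}.
\end{equation}

\vspace{2mm}

\noindent\textsc{Step III.} \emph{Bottlenecks.} Fix a configuration. The functions
$F^i=(t/2-D_s(\cdot,A_i))^+$, $i\ge1$, have disjoint supports. Each equals $t/2$ on
$A_i$ and $0$ on $A_0$. It therefore differs from its $m$-mean by at least $t/4$ on
a set of mass at least $m(A_i)$. Put
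$F=\sum_{i\ge1}\operatorname{sgn}(\Delta(F^i))F^i$. By Lemma \ref{L:Anti} and the
disjointness of the supports,
\begin{equation}\label{Signs}
t\sum_{i\ge1}a(m(A_i))\ \le\ C\,\E\Delta(F),\qquad|F_z-F_{z'}|\le2D_s(z,z').
\end{equation}

We extend $F$ to $\R^d$. Let $\zeta_0$ equal $1$ on $[-\frac14,\frac14]$, vanish
outside $[-\frac34,\frac34]$ and be affine in between. The integer translates of
$\zeta(x)=\prod_j\zeta_0(x_j)$ sum to $1$. Set
\[
f=\sum_zF_z\,\zeta(\cdot-z),\qquad
u=c\sum_z\Big(\max_{|y-z|_\infty\le2}s_y\Big)\zeta(\cdot-z),
\]
with $c$ small enough that $u$ is $1$-Lipschitz. Then $f=F_z$ on $Q_z'$, and
$\nu(u^p)\le CI(s)$. On $Q_z$ we have
$|\nabla f|\le C\max_{|y-z|_\infty\le1}s_y^{p-1}\le C_3u^{p-1}$. So $(f/C_3,u)$ is a
random admissible pair. By \eqref{Signs}, Lemma \ref{L:Local} and \eqref{Dual1},
\[
t\sum_{i\ge1}a(m(A_i))\ \le\
CL^C\big(\lambda I(s)+\lambda^{1-p}(\E\Tc+\Lambda_N)\big).
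\]
Taking $\lambda=(CL^C)^{-1}$ gives $\Phi_N\lesssim\E\Tc+\Lambda_N$. Together with
\eqref{LambdaLower}, this proves the theorem.
\end{proof}

\section{Explicit rates}

From now on $\mu$ and $\sigma$ are fixed. The constants in $\lesssim$ and $\approx$
may depend on them and on the order of the moment considered. These symbols thus
hide fixed powers of $\log N$.

The letters $r,\rho$ run over $1,3,9,\dots$. Let
$P_r^0=\{z\in\Z^d\colon|z|_\infty<r/2\}$, and let $\mathcal Q_r$ be the partition of
$\Z^d$ into the cubes $rz+P_r^0$. These partitions are nested. As in \cite{FG}, we
group the cubes by shells: for $\rho\ge r$, the shell $P^0_{3\rho}\setminus P^0_\rho$
is a union of at most $(3\rho/r)^d$ cubes of $\mathcal Q_r$. For $q>p$ and
$\gamma>0$,
\begin{equation}\label{Sum}
\sum_{r\le\rho}(\log3r)^{2p}\,\frac{r^p}{\rho^q}
\min\Big\{1,\frac{\rho^{q+d}}{Nr^d}\Big\}^\gamma\lesssim N^{-\beta},\qquad
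\beta=\min\Big\{\gamma,\frac{q-p}q,\frac q{q+d}\Big\}.
\end{equation}
Indeed, without its logarithm each term is at most
$N^{-\beta}r^{p-q+q\beta}(\rho/r)^{(q+d)\beta-q}\le N^{-\beta}$. There are
$\lesssim1$ terms with $\rho\le N$, and the others sum to $\lesssim N^{p-q}$.

We first compare Theorem \ref{T:Main} with \eqref{CMP}.

\begin{Corollary}\label{C:Moments}
If $M_q(\mu)<\infty$ for some $q>p$, then
\[
\Risk\ \lesssim\ N^{-\min\{\frac12,\frac{q-p}q,\frac q{q+d}\}}.
\]
\end{Corollary}

\begin{Remark}
This is polynomially smaller than each bound in \eqref{CMP} when $q\le2p+d$. For
$q>2p+d$ it has the same exponent, and carries a logarithmic factor that
\eqref{CMP} does not. In that range the gain comes from using more than moments, as
in the next two corollaries.
\end{Remark}

\begin{proof}
Put $\Sigma_r=r^p\sum_{P\in\mathcal Q_r,\,P\ne P_r^0}a(m(P))$. The shell of index
$\rho$ has mass $\lesssim\rho^{-q}$. The Cauchy--Schwarz inequality and \eqref{Sum}
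with $\gamma=1/2$ show that $\sum_r\Sigma_r$ obeys the claimed bound.

If $r_z\ge\sqrt d$, let $r$ be the largest power of $3$ with $\sqrt d\,r\le r_z$.
The cube of $\mathcal Q_r$ containing $z$ has mass less than $1/N$. It can be
$P_r^0$ only if $r\lesssim1$. Since also $\sum_za_z\le N^{-1/2}+\Sigma_1$, we get
$\Lambda_N\lesssim N^{-1/2}+\sum_r\Sigma_r$.

Now take a configuration and put $Z=\{z\colon s_z^p\le t\}$, so that
$t\,m(Z^c)\le I(s)$. Let $r$ be the largest power of $3$ not exceeding
$\max\{1,ct^{1/p}\}$. For small $c$, \eqref{Jump} shows that a cube of
$\mathcal Q_r$ meeting $Z$ has $D_s$-diameter less than $t$. It thus meets at most
one $A_i$. If some $A_i\cap Z$ meets $P_r^0$, omit that index instead of $0$, which
can only increase the sum in \eqref{Phi}. Subadditivity of $a$ gives
$t\sum_{i\ge1}a(m(A_i))\le I(s)+C\Sigma_r$. Hence $\Phi_N\le C\sup_r\Sigma_r$.
\end{proof}

\begin{Corollary}[Power tails]\label{C:Power}
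Let $\alpha>p$, and let $\mu$ have a density lying between two positive multiples
of $(1+|x|)^{-d-\alpha}$. Then
\[
\Risk\ \approx\ N^{-\beta},\qquad
\beta=\min\Big\{\frac p2,\frac{\alpha-p}\alpha,\frac\alpha{\alpha+d}\Big\}.
\]
\end{Corollary}
\begin{proof}
Here $m_z\approx g_z\approx(1+|z|)^{-d-\alpha}$, and
$m(B(z,v))\approx(1+v)^dm_z$ for $v\le|z|/2$. It follows that
\[
a_z\theta_z\approx m_z\min\{1,(Nm_z)^{-p/2}\},\qquad
1+r_z\approx1+\min\{|z|,(Nm_z)^{-1/d}\}.
\]
Up to logarithms, the shell of index $\rho$ therefore contributes to $\Lambda_N$
the amount
\[
\begin{cases}
\rho^{-\alpha}(\rho^{\alpha+d}/N)^{p/2},&\rho\le N^{1/(\alpha+d)},\\
\rho^{-\alpha}(\rho^{\alpha+d}/N)^{p/d},&N^{1/(\alpha+d)}<\rho\le N^{1/\alpha},\\
\rho^{p-\alpha},&\rho>N^{1/\alpha},
\end{cases}
\]
and the origin contributes $N^{-p/2}$. The values at $\rho=1$ and at the two
breakpoints are $N^{-p/2}$, $N^{-\alpha/(\alpha+d)}$ and $N^{-(\alpha-p)/\alpha}$.
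So $\Lambda_N\approx N^{-\beta}$. By Theorem \ref{T:Main} and Remark \ref{R:Mean},
it remains to prove $\Phi_N\lesssim N^{-\beta}$.

Fix a configuration and take $F$ as in \eqref{Signs}. Write
$\langle\cdot\rangle_P$ for the arithmetic mean on $P\in\mathcal Q_r$, and
$\hat P\in\mathcal Q_{3r}$ for the parent of $P$. The discrete $L^1$ Poincar\'e
inequality on $\hat P$ gives
$|\langle F\rangle_P-\langle F\rangle_{\hat P}|\le Cr\langle s^{p-1}\rangle_{\hat P}$.
Set $m_P=m(P)$ if $P\ne P_r^0$, and $m_P=1-m(P)$ if $P=P_r^0$. In both cases
$\E|\Delta(\mathbf 1_P)|\le2a(m_P)$. Telescoping $F_z-F_0$ along the cubes that
contain $z$ or $0$ gives
\[
\E\Delta(F)\ \le\ C\sum_r\sum_{P\in\mathcal Q_r}r\,a(m_P)\,
\langle s^{p-1}\rangle_{\hat P}.
\]
A cube in the shell of index $\rho$ has $m_P\approx r^d\rho^{-d-\alpha}$, and the
same holds for $P_r^0$ with $\rho=r$. In particular $g_y\gtrsim m_Pr^{-d}$ on
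$\hat P$. Apply \eqref{Young} with weight $\lambda m_P(\log3r)^{-2}$ to obtain
\[
\E\Delta(F)\ \lesssim\ \lambda I(s)+\lambda^{1-p}\sum_r(\log3r)^{2p}r^p
\sum_{P\in\mathcal Q_r}m_P\min\{1,(Nm_P)^{-p/2}\}.
\]
The double sum is $\lesssim N^{-\beta}$, by \eqref{Sum} with $q=\alpha$ and
$\gamma=p/2$. Choosing $\lambda\approx1$ small enough, \eqref{Signs} gives
$\Phi_N\lesssim N^{-\beta}$.
\end{proof}

\noindent For light tails the variational problem \eqref{Phi} can be solved with no
regularity assumption. Let $z_0$ maximize $m_z$. Define the \emph{mountain-pass
height}
\[
h_z=\sup_\omega\ \min_{y\in\omega}g_y,
\]
where $\omega$ runs over nearest-neighbour paths from $z$ to $z_0$. With $e_{yz}$
as in \eqref{eyz}, set
\[
H_N=\sup_{z\ne z_0}\ a_z\min\{1,a_z/h_z\}^{p-1},\qquad G_N=\sup_{y,z}e_{yz}.
\]

\begin{Corollary}[Mountain-pass formula]\label{C:Pass}
Suppose $\mu$ has moments of all orders and is not a Dirac mass. Then, as
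$N\to\infty$,
\[
\Risk\ =\ N^{o(1)}\,(G_N+H_N).
\]
If $p\le2$, one may replace $G_N$ by $N^{-p/2}$.
\end{Corollary}
\begin{proof}
Fix a small $\varepsilon>0$, and put $B=B(0,N^\varepsilon)$ and $K=\#B$. For large
$N$, the moment assumption gives
\[
\sum_{z\notin B}(m_z+g_z)(1+|z|)^p\le N^{-p},\qquad z_0\in B,\qquad
r_z\le|z|+N^\varepsilon.
\]
Together with Lemma \ref{L:Kernel}, this yields
$G_N\le\Lambda_N\le N^{C\varepsilon}(G_N+N^{-p})$. Here and below $C=C(p,d)$.

To bound $\Phi_N$ from below, let $z\ne z_0$ satisfy $a_z\ge N^{-p}$. Take
\[
A_0=\{z_0\},\quad A_1=\{z\},\quad s=\tau\mathbf 1_{\{g\le h_z\}},\quad
\tau=\frac{\min\{1,a_z/h_z\}}{4K}.
\]
Every path from $z$ to $z_0$ meets $\{g\le h_z\}$, so $t=\tau^{p-1}$ is allowed.
Also $I(s)\le\tau^p(Kh_z+N^{-p})\le\tau^{p-1}a_z/2$. Therefore
$\Phi_N\ge\tau^{p-1}a_z/2$, which gives $H_N\le N^{C\varepsilon}\Phi_N+N^{-p}$.

Conversely, in any configuration at most one set is at distance less than $t/2$
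from $z_0$. Omitting it instead of $A_0$, we find
\[
t\sum_{i\ge1}a(m(A_i))\ \le\ 2\sum_{z\ne z_0}a_zD_s(z,z_0).
\]
Suppose $z\in B$ and $h_z>\max\{a_z,N^{-p}\}$. Choose a self-avoiding path from $z$
to $z_0$ on which $g>\max\{h_z/2,N^{-p}\}$. It stays in $B$. Then \eqref{Young}
with weight $g_y/(4K)$ gives
\[
a_zD_s(z,z_0)\ \le\ \frac{I(s)}{4K}+K(8K)^{p-1}H_N.
\]
For all other $z$, \eqref{Jump} and \eqref{Young} give
$a_zD_s(z,z_0)\le\frac14m_zs_z^p+Ca_z|z-z_0|^p$. If such a point lies in $B$, then
$a_z\le H_N+N^{-p}$. Summing over $z$, we obtain
$\Phi_N\le N^{C\varepsilon}(H_N+N^{-p})$.

By \eqref{Floor}, the terms $N^{-p}$ are negligible when $\varepsilon$ is small.
The formula now follows from Theorem \ref{T:Main} and Remark \ref{R:Mean}.

Finally, let $p\le2$. For heavy $z$, the bound $g_y\ge m_zk(y-z)$ gives
$e_{yz}\le2m_z^{1-p/2}N^{-p/2}$. For light $z$, we have $e_{yz}\le2/N$. So
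$G_N\le2N^{-p/2}$, and Remark \ref{R:Mean} gives the last claim.
\end{proof}

\end{document}
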